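# Minimax exponents for R2 utility optimisation with smooth objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** An R2 utility scores a set of inputs by averaging its best scalarised value over a family of scalarisation functions. Tu, Kantas, Lee and Shafei gave a guarantee for greedy Bayesian optimisation of these utilities, with an additive error driven by the accuracy of the surrogate model. In this paper, we ask how small the error of any algorithm can be. We consider $M$ objectives on $[0,1]^D$, with $2\le M\le D$, in a Hölder ball of known smoothness $\nu\ge1$. A strategy makes $N$ evaluations under Gaussian noise of known level and returns $P$ inputs. For the hypervolume indicator and the standard R2 utility, with $D$, $M$ and $\nu$ fixed, we determine the minimax regret up to a factor $O(\sqrt{\log N})$. As $P$ grows, the regret falls, stalls at the model error, and then falls again. In the last phase our bounds match up to constants. With a fixed positive noise level and $P=N$, the regret is polynomially smaller than the model error exactly when $(M-3)\nu<M-1$. The upper bound holds simultaneously for all R2 utilities with monotone, uniformly Lipschitz scalarisations, and rests on the Yomdin–Gromov parametrisation lemma.

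## 1 Introduction

When competing objectives are expensive to measure, a decision maker has to assemble a set of good trade-offs from limited and noisy data. Tu, Kantas, Lee and Shafei [1] showed that many popular scores for such a set are R2 utilities. They also gave a performance bound for greedy Bayesian optimisation of any of these scores. Their bound charges the algorithm for the error of its surrogate model at every round.

The aim of this paper is to find out how far this charge can be reduced. A natural guess is that the best possible regret is the sum of the model error and the error of representing a Pareto front by finitely many points. This guess is wrong in general. An R2 utility rewards the best members of a set, so a large set can hedge against features of the objective that the data cannot resolve. For Hölder smooth objectives, we construct examples that limit this effect for every algorithm, and we give a strategy that attains the same exponents. With two or three objectives and fixed positive noise, hedging gives a polynomial gain at every smoothness $\nu\ge1$. With four or more objectives and $\nu\ge3$, it gives none.

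### 1.1 Structure of the paper

Section 2 introduces the utilities and the observation model. Section 3 states the lower and upper bounds and relates them to earlier work. Section 4 draws the consequences for Bayesian optimisation and for the guarantee in [1]. Section 5 lists what remains open. The proofs are collected in Appendix A.

## 2 Preliminaries

We maximise a function $f:\mathbb X\to[-1,1]^M$ on $\mathbb X=[0,1]^D$, where $2\le M\le D$. Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, $|\cdot|$ is the Euclidean norm, and $t_+=\max(t,0)$. An input $x$ is *Pareto optimal* if $f(x')\ge f(x)$ implies $f(x')=f(x)$.

### 2.1 R2 utilities

**Definition 2.1 (R2 utility and regret [1, 2]).** Given scalarisation functions $s_\theta:\mathbb R^M\to\mathbb R$ and a probability distribution for $\theta$, the R2 utility of a set $Y$ and the regret of a set $X\subseteq\mathbb X$ are
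$$U(Y)=\mathbb E_\theta\Bigl[\max_{y\in Y}s_\theta(y)\Bigr],\qquad R(X)=U(f(\mathbb X))-U(f(X)).$$
We assume that these expectations exist and are finite.

**Assumption 2.1 (Monotone and Lipschitz).** There is a constant $L$ such that, for all $\theta$ and all $y,y'\in[-1,1]^M$,
$$s_\theta(y)-s_\theta(y')\le L\max_m\,(y_m-y'_m)_+ .$$

**Example 2.1 (Popular utilities).** We use the following versions of the four special cases in [1].

1. The *standard R2 utility* has $s_w(y)=-\max_m w_m(2-y_m)$, with $w$ uniform on the simplex.
2. The *hypervolume indicator* is the volume of the dominated region above $-2\cdot\mathbf 1$. It has $s_\lambda(y)=c_M\min_m((y_m+2)/\lambda_m)^M$ for a constant $c_M$, with $\lambda$ uniform over the positive unit vectors [1, 3].
3. The *D1 utility* has $s_\upsilon(y)=-M^{-1}\max_m(\upsilon_m-y_m)$, with $\upsilon$ uniform on a finite reference set $\Upsilon$.
4. The *IGD+ utility* has $s_\upsilon(y)=-|(\upsilon-y)_+|$, with $\upsilon$ as above.

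All four satisfy Assumption 2.1. Only the hypervolume needs a check. If $y\le y'+t\mathbf 1$ with $0\le t\le2$, then $s_\lambda(y)\le(1+t)^Ms_\lambda(y')$, and $s_\lambda(y')\le c_M(3\sqrt M)^M$.

### 2.2 Observation model

**Definition 2.2 (Hölder ball).** For $\nu\ge1$, put $\ell=\lceil\nu\rceil-1$. Let $\|g\|_\nu$ be the least number that bounds, for every component of $g$, its partial derivatives of orders $0,\dots,\ell$ and the $(\nu-\ell)$-Hölder constants of those of order $\ell$. We write $\mathcal F=\{f:\|f\|_\nu\le1\}$.

**Definition 2.3 (Strategy).** A strategy chooses inputs $x_1,\dots,x_N$, possibly adaptively and at random. It observes $f(x_n)$ plus independent $\mathcal N(0,\sigma^2I_M)$ noise, where $0\le\sigma\le\sqrt N$. It then returns a non-empty set $\hat X\subseteq\mathbb X$ of at most $P$ inputs, which need not have been evaluated. It may use $\nu,\sigma,N,P$ and $U$.

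Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $D$, $M$ and $\nu$.

## 3 Minimax regret

Our bounds involve the quantities
$$k=M-1,\qquad \beta=\min(\nu,2),\qquad d=k+\frac{D-k}{\beta},$$
$$h=\max\Bigl\{N^{-1/D},\ (\sigma^2/N)^{1/(2\nu+D)}\Bigr\},\qquad P_*=h^{-D-k(\nu-1)}.$$
Here $h\le1$ is the usual bandwidth of nonparametric regression. We call $h^\nu$ the *model error*, since it is the accuracy with which $N$ evenly spread evaluations determine $f$ at a point. The rate of interest is
$$\rho=P^{-1/k}+h^\nu\min\bigl\{1,\ (P_*/P)^{1/d}\bigr\}.\tag{1}$$
It has three phases.

| Cardinality | Order of $\rho$ | What limits the utility |
|---|---|---|
| $P\le h^{-k\nu}$ | $P^{-1/k}$ | covering the Pareto front |
| $h^{-k\nu}\le P\le P_*$ | $h^\nu$ | the model error |
| $P\ge P_*$ | $h^\nu(P_*/P)^{1/d}$ | hedging against the model error |

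### 3.1 Lower bound

**Theorem 3.1 (Lower bound).** *Let $2\le M\le D$, $\nu\ge1$, $N,P\ge1$ and $0\le\sigma\le\sqrt N$. Let $U$ be the standard R2 utility or the hypervolume indicator. For every strategy there is an $f\in\mathcal F$ such that*
$$\mathbb P\bigl[R(\hat X)\ge c\rho\bigr]\ge\tfrac12 .$$
*The same holds for the D1 and IGD+ utilities, with a reference set that depends only on $D,M,\nu,\sigma,N,P$.*

The proof, in Appendix A.1, uses the following family.

**Example 3.1 (Hidden bumps).** Write $x=(u,v)\in[0,1]^k\times[0,1]^{D-k}$. For a small constant $a>0$, let
$$f(u,v)=\Bigl(au_1,\ \dots,\ au_k,\ -a\sum_{m=1}^k u_m+B(u,v)\Bigr).\tag{2}$$
The variable $u$ selects a trade-off. We split its range into cubes of side about $h$. Over most of these cubes, $B$ has one bump of width about $h$ and height about $h^\nu$, at a random value of $v$. The evaluations cannot find most of the bumps.

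To approximate a trade-off within $th^\nu$, a returned input must have $u$ correct to order $th^\nu$ and $v$ correct to order $ht^{1/\beta}$. This target has volume of order $t^d/P_*$, which explains the second term of (1).

### 3.2 Upper bound

**Theorem 3.2 (Upper bound).** *For the same range of parameters, there is a strategy with non-adaptive evaluations, which does not use $U$, with the following property. For every $f\in\mathcal F$ and every R2 utility satisfying Assumption 2.1,*
$$\mathbb E\,R(\hat X)\le CL\times\begin{cases}P^{-1/k}+h^\nu\sqrt{\log(eN)}&\text{if }P<P_*,\\[2pt] h^\nu(P_*/P)^{1/d}&\text{if }P\ge P_*.\end{cases}$$
*The logarithm can be omitted when $\sigma=0$.*

We prove this result in Appendix A.5 and describe its ingredients here. They are stated in terms of the *domination gap*
$$\Gamma_g(x,X)=\min_{x'\in X}\max_m\,\bigl(g_m(x)-g_m(x')\bigr)_+ .$$

**Known objectives.** The first ingredient is the grid construction of Papadimitriou and Yannakakis [4]. We recall its proof in Appendix A.2.

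**Lemma 3.1 (Approximate Pareto sets).** *Let $g$ be a continuous map from a compact set into a cube of side $\Lambda$ in $\mathbb R^M$. For each $n\ge1$, some set $X$ of at most $n$ inputs satisfies $\Gamma_g(x,X)\le2\Lambda n^{-1/k}$ for all $x$.*

**Unknown objectives.** The gradients are linearly dependent at an interior Pareto optimal point. The objectives therefore change to first order in at most $k$ directions. To treat boundary optima as well, let $\mu$ be the distribution on $[0,1]^D$ whose coordinates are independently $0$, $1$ or uniform, each with probability $1/3$. The next lemma is proved in Appendix A.3.

**Lemma 3.2 (Random search).** *Let $g:[0,1]^D\to\mathbb R^M$ satisfy $\|g\|_\beta\le Z$, and let $t^*$ be Pareto optimal for $g$. For $0<\varepsilon\le1/2$,*
$$\mu\bigl\{t:g(t)\ge g(t^*)-CZ\varepsilon\mathbf 1\bigr\}\ge c\,\varepsilon^d .$$

**Partly known objectives.** On a cube of side $h$, in units of $h^\nu$, the data determine $f$ as a polynomial plus a bounded smooth remainder. The polynomial may have very large derivatives, so a direct use of Lemma 3.2 is wasteful. We remove these derivatives by changing coordinates with the following theorem of Yomdin and Gromov [5, 6]; see also [7, Section 1.1].

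**Lemma 3.3 (Algebraic lemma).** *Let $A\subseteq[0,1]^n$ be a semialgebraic set of dimension $j$, defined by polynomial equations and inequalities whose degrees sum to at most $\Delta$. Then $A$ is covered by the images of at most $K(n,\Delta)$ maps $(0,1)^j\to A$ of class $C^2$, whose partial derivatives of order at most two are bounded by $2$.*

The number of maps does not depend on the coefficients of the polynomials. This leads to our main tool, which we prove in Appendix A.4.

**Proposition 3.1 (Hedging around a polynomial).** *Let $p:[0,1]^D\to\mathbb R^M$ be a polynomial map of degree at most $\ell$ in each variable, and let $n\ge2$. There is a random set $X$ of at most $n$ inputs, whose law depends only on $p$ and $n$, with the following property. Suppose that $F$ takes values in a cube of side $\Lambda\ge1$ and that $\|F-p\|_\beta\le Z$, with $Z\ge1$. Then, for every $\xi\in[0,1]^D$,*
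$$\mathbb E\,\Gamma_F(\xi,X)\le CZ^4\Bigl[(\Lambda^k/n)^{1/d}+(\Lambda^k/n)^{1/k}\Bigr].$$

### 3.3 Discussion

**Multi-objective bounds.** Paria, Kandasamy and Póczos [8], Zhang and Golovin [3], and Chowdhury and Gopalan [9] bound the regret of random scalarisation strategies through the uncertainty of a Gaussian process model. Wang, Branke and Poloczek [10] do the same for the hypervolume of a set of fixed cardinality. These are upper bounds, proved under Gaussian process or kernel assumptions.

The closest lower bound is due to Zhang [11], who showed that $P$ points can have hypervolume regret of order $P^{-1/(M-1)}$. The first term of (1) is therefore known. To the best of our knowledge, the second term and the matching strategy are new.

**Single-objective bounds.** For one objective and one recommended input, the minimax regret over a Hölder ball under fixed noise is $N^{-\nu/(2\nu+D)}$ up to logarithms [12, 13, 14]. Our lower bound builds on the standard bump and change-of-measure method behind these results [15]. Astete-Morales, Cauwet and Teytaud [16] observed that, under noise, the regret of the best visited input can behave differently from that of a recommended input. The third phase of (1) is an effect of this kind.

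**Parametrisation.** The idea of replacing a smooth map by a polynomial and then reparametrising comes from Yomdin's work on entropy [5]. Here we apply it to an estimated polynomial and use the resulting charts for sampling.

## 4 Bayesian optimisation

### 4.1 Theoretical guarantee

In [1], an algorithm is judged by the true utility of its evaluated inputs $X_N=\{x_1,\dots,x_N\}$. Proposition 4.2 of that paper has the form
$$U(f(X_N))\ge(1-e^{-N/P})\max_{|X|\le P}U(f(X))-\epsilon.\tag{3}$$
If the acquisition function is computed exactly and its adjustment term is of order $h^\nu$, then $\epsilon$ is of order $Ph^\nu$ for $P\le N$. Balancing this against Lemma 3.1 gives a regret bound of order $h^{\nu/M}$.

The best possible exponent is $\alpha^*=\min(\alpha,1/k)$, where
$$\alpha=\frac{\nu}{2\nu+D}+\frac{\bigl(2\nu-k(\nu-1)\bigr)_+}{d\,(2\nu+D)}.\tag{4}$$
We state this precisely below and prove it in Appendix A.6.

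**Corollary 4.1 (Optimal exponent).** *Fix $2\le M\le D$, $\nu\ge1$ and $\sigma>0$. Let $U$ be the standard R2 utility or the hypervolume indicator. The following statements hold for large $N$, with constants that may also depend on $\sigma$.*

1. *Every algorithm has $R(X_N)\ge cN^{-\alpha^*}$ with probability at least $1/2$ for some $f\in\mathcal F$.*
2. *An algorithm with two batches of evaluations has $\mathbb E\,R(X_N)\le CN^{-\alpha^*}\sqrt{\log N}$ for all $f\in\mathcal F$. The logarithm can be omitted if $(M-3)\nu<M-1$ or $\alpha>1/k$.*
3. *Suppose that $\alpha<1/k$ and $P=\lfloor N/\log N\rfloor$. If an algorithm and a number $\epsilon$ satisfy (3) with probability greater than $1/2$ for every $f\in\mathcal F$, then $\epsilon\ge cN^{-\alpha}$.*

### 4.2 Special cases

**Number of objectives.** The second term in (4) is positive exactly when $(M-3)\nu<M-1$, and in that case $\alpha^*=\alpha$. So the optimal regret is polynomially smaller than the model error for every $\nu$ when $M\le3$. For $M=4$ this requires $\nu<3$, and for $M=5$ it requires $\nu<2$.

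**Space-filling designs.** A design that ignores the observations, such as the Sobol baseline in [1], is a strategy for every noise level. Taking $\sigma=\sqrt N$ in Theorem 3.1 shows that its worst-case regret is at least $cN^{-1/d}$. Independent samples from $\mu$ attain this order, by integrating the tail bound from Lemma 3.2.

Under fixed positive noise, this form of random search is therefore minimax optimal when $\nu\le2$ and $(M-3)\nu\le M-1$, because then $\alpha^*=1/d$. When $\nu>2$, we have $\alpha^*>1/d$, and every such design is polynomially suboptimal.

**Example 4.1 (Benchmark dimensions).** The table gives the exponents of $1/N$ for $\nu=5/2$ and three of the problem sizes used in [1].

| $(D,M)$ | From (3) | Model error | Best design without data | Optimal |
|---|---|---|---|---|
| $(8,2)$ | 0.096 | 0.192 | 0.222 | 0.252 |
| $(4,3)$ | 0.093 | 0.278 | 0.333 | 0.352 |
| $(7,4)$ | 0.052 | 0.208 | 0.200 | 0.217 |

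## 5 Summary and future work

We have determined the minimax exponents of the hypervolume and standard R2 regret over Hölder balls with $2\le M\le D$, as functions of the budget, the cardinality and the noise level. The bounds agree up to constants when $P\ge P_*$ or $\sigma=0$. Otherwise they differ by at most a factor of order $\sqrt{\log(eN)}$, and we do not know whether adaptive evaluations remove it.

Our strategy needs $\nu$ and $\sigma$, and its use of the algebraic lemma makes it impractical as it stands. It would be useful to know whether an expected utility improvement rule attains the third phase of (1). Balls in a reproducing kernel Hilbert space also remain open. Example 3.1 places many bumps at once, which costs more in a Hilbert norm than in a Hölder norm.

## Appendix A: Proof of results

### A.1 Proof of Theorem 3.1

It suffices to treat the two terms of (1) separately and to use the construction for the larger one. We begin with the second term.

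**The family.** Let $c_0,c_1\in(0,1/2]$ be constants chosen below. Take $b\in[c_0h/2,c_0h]$ with $1/b$ an integer. Split $[0,1]^k$ into $b^{-k}$ cubes with interiors $Q_j=u^{(j)}+(0,b)^k$. We call $Q_j\times[0,1]^{D-k}$ the $j$th *column*.

Fix a smooth $\chi:\mathbb R^k\to[0,1]$ that is compactly supported in $(0,1)^k$ and equals one on $[1/4,3/4]^k$. Fix a smooth $\varphi_0:\mathbb R^{D-k}\to[0,1]$ that is compactly supported in the open unit ball and has $\varphi_0(0)=1$. Put $\varphi(w)=(1-|w|^\beta)\varphi_0(w)$. Then $\|\varphi\|_\nu<\infty$, $\varphi\ge0$, $\varphi(0)=1$, and
$$1-\varphi(w)\ge\min(1,|w|^\beta).\tag{5}$$

In (2), let $H=ab^\nu$ and
$$B(u,v)=H\sum_j\omega_j\,\chi\Bigl(\frac{u-u^{(j)}}b\Bigr)\varphi\Bigl(\frac{v-z_j}b\Bigr).$$
Here the $z_j$ are uniform on $[0,1]^{D-k}$, the $\omega_j\in\{0,1\}$ have $\mathbb P[\omega_j=0]=1/8$, and all of these variables are independent. The summands have disjoint supports, so $0\le B\le H$ and $\|B\|_\nu\le Ca$. We fix $a\le1/(2M)$, depending only on $D,M,\nu$, so small that $f\in\mathcal F$ always.

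**Tiles.** Put $t_0=c_1\min\{1,(P_*/P)^{1/d}\}$. Since $b^{1-\nu}/(2t_0)\ge1$, we can choose $t\in[t_0/2,t_0]$ so that $b/(2\delta)$ is an integer, where $\delta=tb^\nu$. Split each cube $u^{(j)}+[b/4,3b/4]^k$ into open *tiles* of side $\delta$, ignoring boundaries. There are $(2\delta)^{-k}$ tiles in total.

A tile $S\subset Q_j$ is *hit* if $\hat X$ contains a point $(u,v)$ with $u\in S$ and $|v-z_j|\le bt^{1/\beta}$. It is *missed* if $\omega_j=1$ and it is not hit.

**Many tiles are missed.** Let $A_j$ be the fraction of the tiles in $Q_j$ that are hit. Let $N_j$ and $P_j$ count the evaluated and the returned inputs in column $j$. For $i\in\{0,1\}$, let $\mathbb P_{j,i}$ be the conditional law, given $\omega_j=i$, of all the other parameters together with the run of the strategy. Then
$$\mathbb E_{j,0}N_j\le8\,\mathbb EN_j,\qquad \mathbb E_{j,0}P_j\le8\,\mathbb EP_j .$$

Under $\mathbb P_{j,0}$, the run is independent of $z_j$. Each returned input hits at most one tile, so
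$$\mathbb E_{j,0}A_j\le8\,\mathbb E[P_j]\,(2bt^{1/\beta})^{D-k}(2\delta/b)^k .$$
Write $\operatorname{av}_j$ for the average over the columns. Since $\operatorname{av}_jP_j\le Pb^k$ and $b\le h$,
$$\operatorname{av}_j\mathbb E_{j,0}A_j\le2^{D+3}Pb^{D+k(\nu-1)}t^d\le2^{D+3}c_1^d .$$
We choose $c_1$ so that this is at most $1/16$.

Let $q_j$ be the expected number, under $\mathbb P_{j,0}$, of evaluations with $u\in Q_j$ and $|v-z_j|<b$. The same independence gives $\operatorname{av}_jq_j\le2^{D+3}Nb^D$. Let $V_j$ be the total variation distance between $\mathbb P_{j,0}$ and $\mathbb P_{j,1}$. There are two cases.

- Suppose that $h=N^{-1/D}$. Couple the two runs by using the same remaining parameters, random seed and noise. They agree until an evaluation meets the support of the $j$th bump. Hence $V_j\le q_j$, and $\operatorname{av}_jV_j\le2^{D+3}c_0^D$.
- Otherwise $\sigma>0$ and $Nh^{2\nu+D}=\sigma^2$. The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P_{j,0}\|\mathbb P_{j,1})\le q_jH^2/(2\sigma^2)$. By Pinsker's and Jensen's inequalities, $\operatorname{av}_jV_j\le(2^{D+3}c_0^{2\nu+D})^{1/2}$.

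We choose $c_0$ so that $\operatorname{av}_jV_j\le1/16$ in both cases. As $0\le A_j\le1$, it follows that $\operatorname{av}_j\mathbb E_{j,1}A_j\le1/8$. The expected fraction of tiles that are not missed is thus at most $1/8+1/8$.

By Markov's inequality, at least half of the tiles are missed with probability at least $1/2$. The same is then true for some fixed choice of $(\omega_j,z_j)_j$.

**A missed tile leaves a gap.** For a tile $S\subset Q_j$ with centre $\bar u$, put
$$y_S=\Bigl(a\bar u,\ -a\sum_m\bar u_m+H\Bigr),\qquad\gamma=\frac{a\delta}{4M}.$$
If $S$ is missed, then $y_S=f(\bar u,z_j)$ is feasible. We claim that, in addition,
$$\text{no }x\in\hat X\text{ satisfies }f(x)\ge y_S-\gamma\mathbf 1.\tag{6}$$

Suppose that $x=(u,v)$ does. By the first $k$ coordinates, the numbers $a(u_m-\bar u_m)+\gamma$ are non-negative, and so is $H-B(x)$. By the last coordinate, these $M$ numbers sum to at most $M\gamma=a\delta/4$. Hence $|u_m-\bar u_m|\le\delta/4$ for all $m$, so that $u\in S$. Also,
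$$H\Bigl(1-\varphi\Bigl(\frac{v-z_j}b\Bigr)\Bigr)=H-B(x)\le\frac{a\delta}4=\frac{tH}4 .$$
By (5), $|v-z_j|\le bt^{1/\beta}$. Thus $S$ is hit, a contradiction.

**From gaps to regret.** Suppose that at least half of the tiles are missed. Let $Y$ consist of $f(\hat X)$ and the vectors $y_S$ of the missed tiles, so that $R(\hat X)\ge U(Y)-U(f(\hat X))$. Let $E$ be the region dominated by $Y$ but not by $f(\hat X)$.

By (6), $E$ contains the cube $[y_S-\gamma\mathbf 1,y_S]$ of every missed tile. These cubes are disjoint and lie in $[-1,1]^M$. Their total volume is at least $\frac12(2\delta)^{-k}\gamma^M\ge c\delta$. So the hypervolume regret is at least $c\delta$.

For the standard R2 utility, we use the change of variables that writes it as a weighted volume, as in Emmerich [17]. For $w$ in the open simplex and $\tau>0$, put $\Psi(w,\tau)=(2-\tau/w_m)_{m\le M}$. Then $s_w(y)\ge-\tau$ if and only if $y\ge\Psi(w,\tau)$. Therefore
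$$U(Y)-U(f(\hat X))=\mathbb E_w\int_0^\infty\mathbb 1[\Psi(w,\tau)\in E]\,d\tau .$$
The map $\Psi$ is a diffeomorphism onto $(-\infty,2)^M$. The right-hand side is thus the integral over $E$ of a fixed positive continuous density. This density is bounded below on $[-1,1]^M$, so the regret is again at least $c\delta$.

For the D1 and IGD+ utilities, let $\Upsilon$ contain $y_S$ for every tile. Every reference point has non-negative scalarised regret. By (6), those of missed tiles have regret at least $\gamma/M$. So once more $R(\hat X)\ge c\delta$.

Since $\delta\ge ch^\nu\min\{1,(P_*/P)^{1/d}\}$, this proves the bound for the second term.

**The first term.** Take $B=0$ and $H=0$, and split all of $[0,1]^k$ into tiles of side $\delta=1/\lceil(2P)^{1/k}\rceil$. Call a tile missed if it contains the $u$-part of no returned input. At least half of the tiles are missed. For each of them $y_S$ is feasible, and (6) holds because its failure forces $u\in S$. The preceding step now gives $R(\hat X)\ge c\delta\ge cP^{-1/k}$. ∎

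### A.2 Proof of Lemma 3.1

Cover the range of the first $k$ components by $\lfloor n^{1/k}\rfloor^k$ closed cubes of side at most $2\Lambda n^{-1/k}$. From each non-empty preimage, select a maximiser of $g_M$. The point selected from a preimage containing $x$ loses at most one side length in each of the first $k$ components, and nothing in the last. ∎

### A.3 Proof of Lemma 3.2

If $\beta=1$, then $d=D$, and it suffices to take a subcube of side $\varepsilon$ containing $t^*$. Assume that $\beta>1$ and put $r=\varepsilon^{1/\beta}$, so that $\varepsilon\le r\le1$.

Let $\Phi_0$ be the face of the cube whose relative interior contains $t^*$. This face may be the whole cube or a vertex. Let $A$ be the derivative of $g$ at $t^*$, restricted to directions parallel to $\Phi_0$. Its rank is at most $k$. Otherwise some such direction $v$ would have $Av=\mathbf 1$, and a small step along it would improve every objective.

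Start with $(t',\Phi)=(t^*,\Phi_0)$. Suppose that some $v\in\ker A$, parallel to $\Phi$ and with $|v|\le r$, moves $t'$ to the relative boundary of $\Phi$. Then replace $t'$ by $t'+v$, and replace $\Phi$ by the face whose relative interior contains the new point. The dimension drops at each step, so this process stops after at most $D$ steps.

At the end, $A(t'-t^*)=0$ and $|t'-t^*|\le Dr$. Moreover, the disc
$$\mathcal D=t'+\{v\in\ker A:\ v\text{ is parallel to }\Phi,\ |v|\le r\}$$
lies in $\Phi$. Writing $j=\dim\Phi$ and $i=\dim\mathcal D$, we have $j-i\le k$.

By convexity, $T=(1-\varepsilon)\mathcal D+\varepsilon\Phi$ lies in $\Phi$. It contains the sum of an $i$-dimensional ball of radius $r/2$ and a $j$-dimensional ball of radius $\varepsilon/2$. On $\Phi$, the measure $\mu$ is at least $3^{-D}$ times $j$-dimensional volume, where a vertex has volume one. Hence
$$\mu(T)\ge c\,r^i\varepsilon^{j-i}=c\,r^j(\varepsilon/r)^{j-i}\ge c\,r^D(\varepsilon/r)^k=c\,\varepsilon^d .$$

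Every $t\in T$ is within $\sqrt D\varepsilon$ of $\mathcal D$. Thus $|A(t-t^*)|\le CZ\varepsilon$ and $|t-t^*|\le Cr$. Taylor's theorem gives $|g(t)-g(t^*)|\le CZ(\varepsilon+r^\beta)\le CZ\varepsilon$. ∎

### A.4 Proof of Proposition 3.1

**Charts.** For $q\in\mathbb Z^M$, let
$$A_q=\{\xi\in[0,1]^D:p(\xi)-q\in[0,1]^M\}.$$
Call $q$ *occupied* if $A_q$ is non-empty. For such $q$, the graph $\{(\xi,p(\xi)-q):\xi\in A_q\}$ is a compact semialgebraic subset of $[0,1]^{D+M}$. Its dimension is at most $D$, and its defining degrees sum to at most $C$.

Apply Lemma 3.3 to this graph. The resulting maps and their first derivatives are Lipschitz, so they extend to the closed cube, with values still in the graph. We add dummy variables and repeat maps if necessary. This gives a constant $K$, depending only on $D,M,\nu$, and $K$ *charts* $\psi:[0,1]^D\to A_q$ whose images cover $A_q$, with
$$\|\psi\|_2\le C,\qquad\|p\circ\psi-q\|_2\le C.\tag{7}$$
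Here $\|\cdot\|_2$ is the Hölder norm of Definition 2.2.

**Construction.** A *chain* is a set $q+\mathbb Z\mathbf 1$ that contains an occupied vector. Its *top* is its largest occupied vector. The set $X$ consists of at most $\lfloor n/2\rfloor$ points given by Lemma 3.1 for $p$, together with $\lfloor n/2\rfloor$ independent draws made as follows.

1. Choose a chain uniformly at random.
2. Choose an integer $i\ge0$ with probability $1/((i+1)(i+2))$. Let $q$ be the top of the chain minus $i\mathbf 1$.
3. If $q$ is occupied, choose one of its charts $\psi$ uniformly, sample $t\sim\mu$ and output $\psi(t)$. Otherwise output the origin.

This construction uses only $p$ and $n$.

**Analysis.** The values of $p$ lie in a cube of side $\Lambda+2Z\le3\Lambda Z$. The points from Lemma 3.1 therefore ensure that
$$\Gamma_F(\xi,X)\le2Z+C\Lambda Zn^{-1/k}.\tag{8}$$
A chain is determined by the $k$ differences $q_m-q_M$, so there are at most $C(\Lambda Z)^k$ chains.

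Choose a Pareto optimal $\xi^*$ for $F$ with $F(\xi^*)\ge F(\xi)$, for example by maximising the sum of the components subject to this constraint. Choose $q$ with $\xi^*\in A_q$, and let $q+i\mathbf 1$ be the top of its chain. Any $\xi'\in A_{q+i\mathbf 1}$ satisfies
$$F(\xi')\ge F(\xi^*)+(i-1-2Z)\mathbf 1 .$$
Pareto optimality forces $i\le2Z+1$.

Write $\xi^*=\psi(t^*)$ for a chart $\psi$ of $A_q$. By the last two paragraphs, one draw selects this chart with probability at least $c/(\Lambda^kZ^{k+2})$. Consider
$$g=F\circ\psi-q=(p\circ\psi-q)+(F-p)\circ\psi .$$
By (7) and $\beta\le2$, we have $\|g\|_\beta\le CZ$. The point $t^*$ is Pareto optimal for $g$. Lemma 3.2 now gives a constant $C_1\ge4$ such that, for $0<\varepsilon\le1/2$,
$$\mathbb P\bigl[\Gamma_F(\xi,X)>C_1Z\varepsilon\bigr]\le e^{-\tau\varepsilon^d},\qquad\tau=\frac{cn}{\Lambda^kZ^{k+2}}.$$

This covers all thresholds up to $2Z$, and (8) bounds the excess over $2Z$. Hence
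$$\mathbb E\,\Gamma_F(\xi,X)\le C_1Z\int_0^\infty e^{-\tau\varepsilon^d}d\varepsilon+C\Lambda Zn^{-1/k}\le CZ\tau^{-1/d}+CZ(\Lambda^k/n)^{1/k}.$$
Since $d\ge k\ge1$, we have $1+(k+2)/d\le4$, which gives the result. ∎

### A.5 Proof of Theorem 3.2

For each $\theta$, apply Assumption 2.1 at a maximiser of $s_\theta\circ f$. By Tonelli's theorem,
$$\mathbb E\,R(\hat X)\le L\sup_{x\in\mathbb X}\mathbb E\,\Gamma_f(x,\hat X).\tag{9}$$
It therefore suffices to bound the expected gap at a fixed $x$. Since the gap is at most $2$, we may assume that $P\ge2$.

**Estimation.** Suppose first that $h\le1/(\ell+2)$, and put $G=\lfloor1/((\ell+2)h)\rfloor$. Split $\mathbb X$ into $G^D$ closed cubes $Q=x_Q+[0,1/G]^D$, and define
$$F_Q(\xi)=G^\nu f(x_Q+\xi/G),\qquad\xi\in[0,1]^D.$$
We have $h\le1/G\le Ch$. As $f$ is Lipschitz, $F_Q$ takes values in a cube of side $\Lambda=Ch^{1-\nu}\ge1$. Its Taylor polynomial $T_Q$ of degree $\ell$ at the origin satisfies $\|F_Q-T_Q\|_\nu\le C$, and hence $\|F_Q-T_Q\|_\beta\le C$.

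Fix a tensor grid of $(\ell+1)^D$ nodes in $[0,1]^D$, and place a scaled copy in every cube. The total number of nodes is at most $h^{-D}\le N$. Evaluate each node $\lfloor Nh^D\rfloor$ times and average the results. On the scale of $F_Q$, each averaged component has Gaussian noise of variance at most
$$\frac{2\sigma^2G^{2\nu}}{Nh^D}\le\frac{2\sigma^2}{Nh^{2\nu+D}}\le2 .$$

Interpolate these averages by a polynomial of degree at most $\ell$ in each variable, and round its coefficients to integers to obtain $p_Q$. Rounding leaves countably many possible polynomials, so the selections made below are measurable.

Interpolation is a fixed linear map that reproduces $T_Q$. Consequently,
$$\|F_Q-p_Q\|_\beta\le Z_Q:=C(1+\zeta_Q),$$
where $C\ge1$ and $\zeta_Q$ is the largest absolute value of the $M(\ell+1)^D$ averaged noise terms in $Q$. Standard Gaussian bounds give
$$\mathbb EZ_Q^4\le C,\qquad\mathbb E\max_QZ_Q\le C\sqrt{\log(eN)}.$$
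If $\sigma=0$, then $Z_Q\le C$.

If instead $h>1/(\ell+2)$, take $G=1$ and $p_Q=0$. The same bounds on $1/G$, $\Lambda$ and $Z_Q$ then hold, with $Z_Q=C$.

**The case $P<P_*$.** On the disjoint union of the cubes, let $\hat f$ be the estimate given by $G^{-\nu}p_Q$, with each component truncated to $[-1,1]$. Its uniform error is at most $G^{-\nu}\max_QZ_Q$. Return the set given by Lemma 3.1 for $\hat f$ and $n=P$. Then
$$\Gamma_f(x,\hat X)\le4P^{-1/k}+2G^{-\nu}\max_QZ_Q ,$$
and (9) gives the claim.

**The case $P\ge P_*$.** Put $n=\lfloor P/G^D\rfloor$. If $G=1$, then $n=P\ge2$. Otherwise $G\le1/(2h)$ and $P\ge h^{-D}$, so again $n\ge2$. In both cases $n\ge Ph^D/2$, and therefore $\Lambda^k/n\le CP_*/P$.

In each cube, draw the set of Proposition 3.1 for $(p_Q,n)$ and map it back into $Q$. Return the union, which has at most $P$ points. Let $Q$ be a cube containing $x$; this choice does not depend on the data. Applying the proposition conditionally on the data gives
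$$\mathbb E\,\Gamma_f(x,\hat X)\le CG^{-\nu}\,\mathbb E[Z_Q^4]\Bigl[(P_*/P)^{1/d}+(P_*/P)^{1/k}\Bigr]\le Ch^\nu(P_*/P)^{1/d},$$
because $d\ge k$ and $P_*\le P$. The result follows from (9). ∎

### A.6 Proof of Corollary 4.1

For fixed $\sigma>0$ and large $N$, we have $h=(\sigma^2/N)^{1/(2\nu+D)}$. The ratio $P_*/N$ then has order $N^{-(2\nu-k(\nu-1))/(2\nu+D)}$. With $P=N$, the rate $\rho$ therefore has order $N^{-1/k}+N^{-\alpha}$. Returning $X_N$ is a strategy, so the first statement follows from Theorem 3.1.

For the second statement, run the strategy of Theorem 3.2 with budget and cardinality $\lfloor N/2\rfloor$. Then evaluate its output as a second batch. If $(M-3)\nu<M-1$, then $2\nu>k(\nu-1)$, and the case $P\ge P_*$ applies for large $N$. If $\alpha>1/k$, the term $N^{-1/k}$ absorbs the logarithmic term.

For the third statement, Lemma 3.1 and Assumption 2.1 give
$$\max_{|X|\le P}U(f(X))\ge U(f(\mathbb X))-CP^{-1/k}.$$
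Also $e^{-N/P}\le1/N$, and $U$ is bounded on subsets of $[-1,1]^M$. So (3) implies $R(X_N)\le\epsilon+C(\log N/N)^{1/k}$. For the function in the first statement, this event must intersect the event $R(X_N)\ge cN^{-\alpha}$. Since $\alpha<1/k$, the claim follows. ∎
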